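# A SHORT PROOF OF THE INTERSECTION PROPERTY OF THE SET OF FEASIBLE SOLUTIONS IN NONNEGATIVE MATRIX FACTORIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $D$ be a nonnegative matrix of rank $s\ge2$ with irreducible $D^TD$. The set of feasible solutions (SFS) encodes the columns of $Y$ in all nonnegative factorizations $D=XY^T$ of inner dimension $s$. Neymeyr and Sawall proved, with $DD^T$ also irreducible, that a ray from the origin which meets the SFS does so in a closed line segment. This segment avoids the origin and ends on the boundary of the polyhedron defined by the nonnegativity of $Y$. We give a short, self-contained proof, which includes the compactness of the SFS. The simplification comes from keeping $X$ as an unknown instead of eliminating it by a matrix inversion. No inner polytope, separating hyperplane, volume estimate or Schur complement is needed.

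**Key words.** Nonnegative matrix factorization, set of feasible solutions, Perron vector, ray casting.

## 1. Introduction.

For a nonnegative matrix $D\in\mathbb R^{k\times n}$ of rank $s$, the exact *nonnegative matrix factorization* (NMF) problem asks for

$$D=XY^T\quad\text{with}\quad X\in\mathbb R^{k\times s},\quad Y\in\mathbb R^{n\times s},\quad X,Y\ge0. \tag{1.1}$$

If solutions exist, they are often not unique, even up to scaling and reordering of the columns. The *set of feasible solutions* (SFS) $\mathcal M\subset\mathbb R^{s-1}$ records the normalized columns of $Y$ that can occur. It lies in a polyhedron $\mathcal N$, which accounts only for the nonnegativity of such a column.

These sets originate in chemometrics, see Lawton and Sylvestre [5] for $s=2$ and Borgen and Kowalski [2] for $s=3$. Later work is reviewed in [4]. The solutions of (1.1) are commonly described by simplices nested between an inner and an outer polytope, see [2, 8, 11].

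Neymeyr and Sawall [9] developed the theory of the SFS for general $s\ge 2$. Their analysis culminates in the intersection property [9, Thm. 7.2], which underlies their ray casting method [10]. If $D^TD$ and $DD^T$ are irreducible and $\alpha\in\mathcal M$, then the ray through $\alpha$ meets $\mathcal M$ in a segment $[\rho_*,\rho^*]\,\alpha$ with $\rho_*>0$ and $\rho^*\alpha\in\partial\mathcal N$.

The proof in [9] rests on nine auxiliary results and has two laborious parts:

1. *Existence of the endpoints.* The SFS is defined through the inverse of a matrix $T$, so singular limits of such matrices must be excluded. This is done with an inner polytope, a separating hyperplane, the nested simplex theorem, and estimates of volumes and singular values.
2. *Absence of gaps.* A point is moved along the ray, and the change in $T^{-1}$ is computed with a Schur complement.

The shortest earlier route known to us is the geometric alternative sketched in [9, Remark 7.3]. It replaces the second part by an appeal to the nested simplex theorem and leaves the first part untouched.

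### 1.1. Aim and organization of this paper.

Our aim is to prove the full theorem directly from the equation $XT=U\Sigma$, where $D=U\Sigma V^T$ is a singular value decomposition (SVD). This equation forces $T$ to be invertible, so there are no singular limits to exclude. Its first column yields one inequality, which bounds $X$ and also produces a positive linear dependence among the points that represent $Y$. The theorem follows from these two facts. The only cited result in the proof is the positivity of the Perron vector, which also underlies the definition of the SFS.

Several ideas are borrowed. Moving a vertex outwards is the idea of [9, Remark 7.3], and a related enlargement of a convex hull appears in Gillis [3, Sec. 4.1]. Taking scalar products with the leading singular vectors is the device of [9, Thm. 3.1 and Cor. 3.3]. Our weights $p_j$ form the first row of $T^{-1}$, whose positivity is used in [9] as well. Compactness arguments for normalized nonnegative factors are standard in the study of the nonnegative rank, see [1, 6]. The contribution here is the arrangement that makes the intermediate theory unnecessary.

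Sec. 2 defines the SFS and removes the inverse from its definition. Sec. 3 shows that the SFS is compact and omits the origin. Sec. 4 proves the intersection property. Sec. 5, which is not needed for that proof, recovers the two bypassed theorems of [9].

## 2. An inverse-free representation of the SFS.

Throughout, $D\in\mathbb R^{k\times n}$ is nonnegative, $s=\operatorname{rank}(D)\ge2$, and $D^TD$ is irreducible. Inequalities are componentwise and $\|\cdot\|$ is the Euclidean norm. In $\mathbb R^s$ we write $e$ for the all-ones vector and $e_1$ for the first unit vector.

Let $D=U\Sigma V^T$ be a truncated SVD. Thus $U\in\mathbb R^{k\times s}$ and $V\in\mathbb R^{n\times s}$ have orthonormal columns, and $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_s)$ with $\sigma_1\ge\dots\ge\sigma_s>0$. Put $u=Ue_1$ and $v=Ve_1$.

The Perron-Frobenius theorem [7] states that the spectral radius of an irreducible nonnegative matrix is a simple eigenvalue with a positive eigenvector. We apply it to $D^TD$ and, as in [9], choose the signs in the SVD so that $v>0$.

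For $a_1,\dots,a_s\in\mathbb R^{s-1}$ let

$$T(a_1,\dots,a_s)=\begin{pmatrix}1&a_1^T\\ \vdots&\vdots\\ 1&a_s^T\end{pmatrix}\in\mathbb R^{s\times s}.$$

The following sets are those of [9, Defs. 3.4 and 4.1].

**DEFINITION 2.1.** *The polyhedron FIRPOL is the closed convex set*

$$\mathcal N=\Big\{a\in\mathbb R^{s-1}:\ V\begin{pmatrix}1\\ a\end{pmatrix}\ge0\Big\}.$$

*The SFS $\mathcal M$ consists of all $a_1$ for which $a_2,\dots,a_s$ exist so that $T=T(a_1,\dots,a_s)$ is invertible, $X=U\Sigma T^{-1}\ge0$ and $Y=VT^T\ge0$.*

The condition $Y\ge0$ means that every $a_j$ lies in $\mathcal N$. In particular $\mathcal M\subset\mathcal N$.

Call a pair $(X,T)$ with $X\in\mathbb R^{k\times s}$ and $T=T(a_1,\dots,a_s)$ *admissible* if

$$XT=U\Sigma,\qquad X\ge0,\qquad a_1,\dots,a_s\in\mathcal N. \tag{2.1}$$

We do not require $T$ to be invertible. Since $U\Sigma$ has rank $s$, both $X$ and $T$ have rank $s$ automatically. Therefore

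$$\mathcal M=\{a_1:\ (X,T)\text{ is admissible}\}. \tag{2.2}$$

Let $x_1,\dots,x_s$ be the columns of $X$ in an admissible pair. The first column of $XT=U\Sigma$ reads $x_1+\dots+x_s=\sigma_1u$. Hence

$$0\le x_j\le\sigma_1u,\qquad j=1,\dots,s. \tag{2.3}$$

## 3. Two properties of the SFS.

**LEMMA 3.1.** *The sets $\mathcal N$ and $\mathcal M$ are compact.*

*Proof.* For $a\in\mathcal N$ the vector $y=V(1,a^T)^T$ satisfies $y\ge0$ and $v^Ty=1$. Thus $0\le y_i\le1/v_i$ for all $i$. Since $\|a\|\le\|y\|$, the closed set $\mathcal N$ is bounded.

Together with (2.3), this shows that the admissible pairs form a bounded set. This set is closed because the conditions (2.1) are preserved under limits. By (2.2), $\mathcal M$ is a continuous image of it and so is compact. □

**LEMMA 3.2.** *For each admissible pair there are $p_1,\dots,p_s>0$ with*

$$p_1a_1+\dots+p_sa_s=0. \tag{3.1}$$

*Moreover, $0\notin\mathcal M$.*

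*Proof.* Put $p=X^Tu/\sigma_1$. No column of $X$ vanishes, as $X$ has rank $s$. Thus (2.3) gives

$$\sigma_1^2p_j=x_j^T(\sigma_1u)\ge x_j^Tx_j>0.$$

Further, $p^TT=u^TU\Sigma/\sigma_1=e_1^T$. The last $s-1$ components of this equation are (3.1).

If $a_1=0$, then also $e_1^TT=e_1^T$. Since $T$ is invertible, this forces $p=e_1$, which contradicts $p_2>0$. By (2.2), $0\notin\mathcal M$. □

## 4. The intersection of the SFS with a ray.

A positive linear dependence survives if one of the vectors is stretched. This lets us move a feasible point outwards.

**LEMMA 4.1.** *If $a_1\in\mathcal M$, $\lambda\ge1$ and $\lambda a_1\in\mathcal N$, then $\lambda a_1\in\mathcal M$.*

*Proof.* Take an admissible pair $(X,T)$ with $T=T(a_1,\dots,a_s)$. Let $\mathcal S$ be the convex hull of $\lambda a_1,a_2,\dots,a_s$. By (3.1),

$$\frac{p_1}{\lambda}(\lambda a_1)+p_2a_2+\dots+p_sa_s=0$$

with positive coefficients, so $0\in\mathcal S$. Then $\mathcal S$ also contains $a_1$, which lies between $0$ and $\lambda a_1$.

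Hence each row of $T$ is a convex combination of the rows of $T'=T(\lambda a_1,a_2,\dots,a_s)$. In matrix form, $T=CT'$ with $C\ge0$. Now $XC\ge0$ and $(XC)T'=U\Sigma$. So $(XC,T')$ is admissible, and $\lambda a_1\in\mathcal M$ by (2.2). □

**THEOREM 4.2.** *Let $D$ be a nonnegative matrix of rank $s\ge2$ with irreducible $D^TD$, and let $\alpha\in\mathcal M$. Then numbers $0<\rho_*\le1\le\rho^*<\infty$ exist so that*

$$\{\rho\ge0:\ \rho\alpha\in\mathcal M\}=[\rho_*,\rho^*]\qquad\text{and}\qquad\rho^*\alpha\in\mathcal M\cap\partial\mathcal N.$$

*Proof.* Let $R=\{\rho\ge0:\rho\alpha\in\mathcal M\}$, so that $1\in R$. By Lemma 3.2, $\alpha\ne0$ and $0\notin R$. By Lemma 3.1, $R$ is compact. It therefore has a minimum $\rho_*>0$ and a maximum $\rho^*$.

For $\rho\in[\rho_*,\rho^*]$ the convexity of $\mathcal N$ gives $\rho\alpha\in\mathcal N$. Lemma 4.1 with $a_1=\rho_*\alpha$ and $\lambda=\rho/\rho_*$ shows that $\rho\in R$.

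Finally, Lemma 4.1 and the maximality of $\rho^*$ imply $\lambda\rho^*\alpha\notin\mathcal N$ for all $\lambda>1$. Thus $\rho^*\alpha\in\partial\mathcal N$. □

**REMARK 4.3.** Theorem 4.2 contains all assertions of [9, Thm. 7.2]. The additional hypothesis there, that $DD^T$ is irreducible, has not been used. This is a small gain, which permits zero rows in $D$.

## 5. Further consequences of the representation.

The proof above bypasses the nested simplex theorem [9, Thm. 4.6] and the singular value bound [9, Thm. 4.7]. Both can be read off from (2.1), the second with an explicit constant. The assumptions of Sec. 2 remain in force.

If $D$ has no zero row, as is the case for irreducible $DD^T$, then $u=Dv/\sigma_1>0$. The $i$th row of $U\Sigma$ can then be written as $\sigma_1u_i(1,w_i^T)$ with $w_i\in\mathbb R^{s-1}$. The convex hull $\mathcal I$ of $w_1,\dots,w_k$ is the polytope INNPOL of [2, 9].

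**COROLLARY 5.1.** *Let $D$ have no zero row. Then $a_1\in\mathcal M$ if and only if $a_1\in\mathcal N$ and there are $a_2,\dots,a_s\in\mathcal N$ with $\mathcal I\subset\operatorname{conv}\{a_1,\dots,a_s\}$. Any such convex hull is an $(s-1)$-dimensional simplex.*

*Proof.* The $i$th row of $XT=U\Sigma$ is

$$\sum_{j=1}^s\frac{X_{ij}}{\sigma_1u_i}\,(1,a_j^T)=(1,w_i^T).$$

It has a nonnegative solution $X_{i1},\dots,X_{is}$ exactly if $w_i$ is a convex combination of the $a_j$. Now apply (2.2). The $a_j$ are affinely independent because $T$ has rank $s$. □

**COROLLARY 5.2.** *For each admissible pair, the smallest singular value of $T$ is at least $\sigma_s/\sigma_1$.*

*Proof.* Since $X\ge0$, its Frobenius norm satisfies $\|X\|_F\le\|Xe\|=\|\sigma_1u\|=\sigma_1$. For all $z\in\mathbb R^s$ it follows that

$$\sigma_s\|z\|\le\|U\Sigma z\|=\|XTz\|\le\sigma_1\|Tz\|.\qquad\square$$

## 6. Conclusion.

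Eliminating $X$ by $X=U\Sigma T^{-1}$ is useful for computing the SFS, since few unknowns remain. For the analysis it is simpler to keep $X$. Feasibility is then a closed condition on a bounded set of pairs, and moving a point outwards amounts to multiplying $X$ by a nonnegative matrix. For $s\ge2$ and irreducible $D^TD$, compactness, the exclusion of the origin and the intersection property all follow in a few lines from $XT=U\Sigma$ and $v>0$.
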